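# Polynomial-Size Core-Sets for *k* Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite set $P\subset\mathbb R^d$, let $r(P)$ be the least radius of $k$ equal balls covering $P$, and call $S\subseteq P$ an *$\alpha$-core-set* if $r(P)\le\alpha\,r(S)$. We ask which factors $\alpha$ allow core-sets of size polynomial in $k$ and independent of $d$. We show that every fixed $\alpha>\sqrt5/2\approx1.118$ does, and that such a core-set can be found in polynomial time. For every fixed $\alpha<3/\sqrt8\approx1.061$, some point sets in high dimension need $2^{\Omega(k)}$ points. The upper bound also holds when each point has a list of at most three balls that may cover it. For that problem $\sqrt5/2$ is the exact threshold: the worst-case size is polynomial in $k$ above it and at least exponential below it. Our core-sets keep a factor $(1+\sqrt2)/2+\epsilon$ after arbitrary new points are added, and this constant is best possible.

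## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb R^d$, and let $r(P)$ be its $k$-center radius, the least $r$ such that $k$ balls of radius $r$ cover $P$. A subset $S\subseteq P$ is an *$\alpha$-core-set* if $r(P)\le\alpha\,r(S)$. For one ball, Bădoiu, Har-Peled and Indyk [BHI] found $(1+\epsilon)$-core-sets whose size does not depend on $d$. Bădoiu and Clarkson [BC] reduced the size to $\lceil2/\epsilon\rceil$, and the optimal size for the present definition is given in [BK, KS].

For $k$ balls, the algorithms of [BHI, BC] try every way of growing $k$ such sets at once. The points met in this search form a $(1+\epsilon)$-core-set, but the bound on their number is $k^{O(k/\epsilon)}$. Grids give a size linear in $k$ but exponential in $d$ [AP], and the core-sets of [FJ+] have sizes that grow with $n$. For a size polynomial in $k$ and independent of $n$ and $d$, the best published factor we know of is $2$, attained by the $k+1$ points of Gonzalez [Go]. By contrast, $k$-means and $k$-median have weighted $(1+\epsilon)$-core-sets of size polynomial in $k/\epsilon$ (see [HV]). So how accurate can a $k$-center core-set of polynomial size be?

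We show that $k^{C(\epsilon)}$ points achieve the factor $\sqrt5/2+\epsilon$, for all $k\ge2$. No extra balls are used: any $k$ balls covering the core-set can be moved and enlarged, in polynomial time, so that they cover $P$. The exponent is large, $C(\epsilon)=2^{O(\epsilon^{-6})}$. We also show that every fixed factor below $3/\sqrt8$ needs $2^{\Omega(k)}$ points in the worst case. Polynomial size therefore becomes possible somewhere between $1.060$ and $1.119$.

We do not close this interval for ordinary $k$-center. We do close it for the variant in which each point lists at most three balls that may cover it, where the threshold is exactly $\sqrt5/2$. We also find the exact threshold, $(1+\sqrt2)/2$, for ordinary core-sets that must remain valid when new points are added.

Several ingredients are borrowed. Keeping enough similar points that one of the $k$ covering objects must contain many of them is the idea behind the kernels of Langerman and Morin [LM]. Refining until one more refinement gains little is the method of the strong regularity lemma [AFKS]. Our descent step is of the kind used in [Gi, BC]. Our lower bounds chain together variants of an example of Agarwal and Sharathkumar [AS], in which a new point pulls a ball away from just one of many orthogonal points.

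The next section gives the construction for a known radius. Section 3 shows how to move the balls and proves the core-set bound. Section 4 proves the lower bounds, and the conclusion states some consequences.

## 2 A construction for one radius

We allow lists from the start. Each point has a nonempty *list*, a subset of $\{1,\dots,k\}$, and points with different lists may share a position. A *cover of radius $r$* is a sequence of $k$ balls of radius $r$ such that each point lies in a ball whose index is on its list. Let $r(P)$ be the least radius of a cover, and let $\Lambda$ be the number of distinct lists. In ordinary $k$-center every list is $\{1,\dots,k\}$, so $\Lambda=1$.

Fix an integer $q\ge10^4$, and put
$$\delta=\frac1q,\qquad \tau=\frac{\delta}{16},\qquad \eta=\frac{\delta^2}{16},\qquad R=1+10\sqrt\delta,\qquad b=\frac4\eta,\qquad L=(4q+1)b .$$
Note that $b$ is an integer and $R\le1.1$.

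**LEMMA 2.1.** *If $\|v\|\le4$ and $\langle y,v\rangle>\delta$, then $\|y-\tau v\|^2<\|y\|^2-\eta$.*

*Proof.* The left side is less than $\|y\|^2-2\tau\delta+16\tau^2=\|y\|^2-\eta$. ∎

Suppose we have a set $S_0\subseteq P$ such that every point of $P$ is within distance $2$ of $S_0$. We build subsets $S_0\subseteq S_1\subseteq\cdots$ of $P$, and finite sets of reference points $Z_0\subseteq Z_1\subseteq\cdots$ in $\mathbb R^d$, starting from $Z_0=S_0$. For $p\in P$, let $m_i(p)$ be a fixed point of $Z_i$ nearest to $p$, and let
$$y_i(p)=p-m_i(p),\qquad D_i(p)=\|y_i(p)\|^2\le4 .$$
Round $i$, for $i=0,\dots,L-1$, has three steps.

1. Divide $P$ into classes, according to the list of $p$, the point $m_i(p)$, and the integer $\lfloor D_i(p)/\delta\rfloor$.
2. Scan each class. Keep $p$ if $\langle y_i(p),y_i(p')\rangle\le\delta$ for every $p'$ already kept in this scan, and end the scan once $kq$ points are kept. Add all kept points to $S_i$ to obtain $S_{i+1}$.
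3. With $Y=Z_i\cup S_{i+1}$, let $Z_{i+1}=\{m\pm\tau(a-m):m,a\in Y\}$. Taking $a=m$ shows that $Y\subseteq Z_{i+1}$.

There are at most $(4q+1)\Lambda|Z_i|$ classes, so $|Y|\le6q^2k\Lambda|Z_i|$. Hence $|Z_{i+1}|\le K|Z_i|^2$ with $K=72q^4k^2\Lambda^2$, and
$$|S_L|\le|Z_L|\le(K|S_0|)^{2^L}.\tag{2.1}$$

Call $p$ *settled* in round $i$ if $D_i(p)-D_{i+1}(p)\le\eta$. The numbers $D_i(p)$ are nonincreasing and lie in $[0,4]$. So any $b$ consecutive rounds include one in which $p$ is settled.

**CLAIM 2.1.** *Let $p$ be settled in round $i$, and write $m=m_i(p)$ and $y=y_i(p)$.*

*(a) Every $a\in Z_i$ with $\|a-m\|\le4$ satisfies $|\langle y,a-m\rangle|\le\delta$.*

*(b) Every cover of $S_L$ of radius $1$ has a ball, with index on the list of $p$, whose center $c$ satisfies*
$$\|m-c\|^2+\|y\|^2\le R^2-5\delta .\tag{2.2}$$

*Proof.* (a) Otherwise, by Lemma 2.1, one of the points $m\pm\tau(a-m)$ of $Z_{i+1}$ has squared distance less than $D_i(p)-\eta$ from $p$.

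(b) Suppose first that $p$ is kept in round $i$. Then $D_{i+1}(p)=0$, so $\|y\|\le\delta/4$. For the ball that covers $p$, the left side of (2.2) is at most $(1+\delta/4)^2+\delta^2/16\le1+\delta$, which is enough.

Now suppose that $p$ is not kept. No kept point $p'$ of its class has $\langle y,p'-m\rangle>\delta$, or else Lemma 2.1 and the point $m+\tau(p'-m)\in Z_{i+1}$ would show that $p$ is not settled. So the scan of this class ended with $kq$ kept points.

These points all have the list of $p$. Hence some ball on that list, with center $c$, contains $q$ of them, say $m+y'_1,\dots,m+y'_q$. In particular $\|m-c\|\le3$. Each $\|y'_j\|^2$ is at least $\|y\|^2-\delta$, and the mean $\bar y$ of the $y'_j$ has $\|\bar y\|^2\le4/q+\delta=5\delta$. Therefore
$$1\ge\frac1q\sum_j\|m-c+y'_j\|^2\ge\|m-c\|^2-6\sqrt{5\delta}+\|y\|^2-\delta .$$
Since $1+6\sqrt{5\delta}+\delta\le1+15\sqrt\delta\le R^2-5\delta$, we get (2.2). ∎

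## 3 Core-sets for *k*-centers

If $y$ were orthogonal to $m-c$, then (2.2) would put $p$ within $R$ of $c$. In general it gives only $\sqrt2R$, so the centers have to move. The main issue is the round in which to apply (2.2) to each point. We choose it by comparing $D_i(p)$ with a slowly falling threshold. This makes the points assigned to any one ball compatible with a single move.

**LEMMA 3.1.** *Given a cover of $S_L$ of radius $1$, we can assign each point of $P$ to a ball on its list so that the following holds. For each ball, with center $c$, there is a vector $w$ with $\|w\|\le R$ such that*
$$\|p-(c-\theta w)\|\le\sqrt{R^2-\|w\|^2}+(1-\theta)\|w\|$$
*for every $p$ assigned to the ball and every $\theta\in[0,\frac12]$.*

*Proof.* *The assignment.* Let $s_i=4-i\delta/b$. Let $h(p)$ be the first round $i$ in which $p$ is settled and $D_i(p)\ge s_i$. There is such a round, because $s_i\le0$ in the last $b$ rounds. Assign $p$ to a ball given by Claim 2.1(b) for round $h(p)$.

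We have
$$D_\ell(p)\le s_\ell+\delta\qquad\text{for all }\ell\le h(p).\tag{3.1}$$
For $\ell<b$ this holds because $s_\ell+\delta>4$. For $\ell\ge b$, the point $p$ is settled in some round $i$ with $\ell-b\le i<\ell$. Since $i<h(p)$, we get $D_\ell(p)\le D_i(p)<s_i\le s_\ell+\delta$.

*The vector $w$.* Fix a ball with center $c$, and let $T$ be the set of points assigned to it. If $T$ is empty, take $w=0$. Otherwise let $p_0$ minimize $h$ over $T$, and put
$$\ell=h(p_0),\qquad A=\{m_\ell(p):p\in T\}\subseteq Z_\ell .$$
By (3.1), the inequality $D_\ell(p_0)\ge s_\ell$, and (2.2) for $p_0$,
$$D_\ell(p)\le D_\ell(p_0)+\delta\le R^2\qquad\text{for all }p\in T.\tag{3.2}$$
Also (2.2) gives $\|p-c\|\le\sqrt2R$ for $p\in T$. So $A$ lies within $(1+\sqrt2)R$ of $c$. As $(2+\sqrt2)R<4$, it follows that
$$\|a-v\|\le4\qquad\text{whenever }a\in A\text{ and }\|v-c\|\le R.\tag{3.3}$$

Start with $z=m_\ell(p_0)$, which is within $R$ of $c$. While some $a\in A$ has $\langle c-z,a-z\rangle>\delta$, replace $z$ by $z+\tau(a-z)$. By (3.3) and Lemma 2.1, each step lowers $\|c-z\|^2$ by more than $\eta$. So there are at most $R^2/\eta$ steps.

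At the end $z$ lies in the convex hull of $A$, and $w=c-z$ satisfies
$$\langle a-z,w\rangle\le\delta\qquad\text{for all }a\in A.\tag{3.4}$$
Write $W=\|w\|$ and $\rho=\sqrt{R^2-W^2}$. Since $W\le\|c-m_\ell(p_0)\|$, inequality (2.2) for $p_0$ gives $\rho^2\ge D_\ell(p_0)+5\delta$. With (3.2), this yields
$$D_\ell(p)+4\delta\le\rho^2\qquad\text{for all }p\in T.\tag{3.5}$$

*The distance bound.* Take $p\in T$, and write
$$m=m_{h(p)}(p),\qquad y=p-m,\qquad a=m_\ell(p),\qquad x=m-a .$$
We have $A\subseteq Z_{h(p)}$ and $\|m-c\|\le R$. By (3.3), Claim 2.1(a) applies to every point of $A$, and by linearity its conclusion extends to $z$. Thus
$$|\langle y,x\rangle|\le\delta,\qquad|\langle y,m-z\rangle|\le\delta .$$
From $m-c=(m-z)-w=x+(a-z)-w$ and (3.4), we obtain
$$\langle m-c,y\rangle\le\delta-\langle y,w\rangle,\qquad\langle m-c,w\rangle\le\langle x,w\rangle+\delta-W^2 .$$
Expanding the square and using these two bounds and (2.2),
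$$\begin{aligned}
\|p-c+\theta w\|^2&=\|m-c\|^2+\|y\|^2+\theta^2W^2+2\langle m-c,y\rangle+2\theta\langle m-c,w\rangle+2\theta\langle y,w\rangle\\
&\le R^2-(2\theta-\theta^2)W^2+2\langle\theta x-(1-\theta)y,\,w\rangle .
\end{aligned}$$
Since $\theta\le1-\theta$ and $\|x+y\|^2=D_\ell(p)$, inequality (3.5) gives
$$\|\theta x-(1-\theta)y\|^2\le(1-\theta)^2\left(\|x\|^2+\|y\|^2+2\delta\right)\le(1-\theta)^2\left(D_\ell(p)+4\delta\right)\le(1-\theta)^2\rho^2 .$$
Substituting this and $R^2=\rho^2+W^2$, we conclude that
$$\|p-c+\theta w\|^2\le\rho^2+(1-\theta)^2W^2+2(1-\theta)\rho W=\left(\rho+(1-\theta)W\right)^2 .\qquad∎$$

**THEOREM 3.1.** *For $0<\epsilon\le1$ there is a constant $C=2^{O(\epsilon^{-6})}$ with the following property. Every set $P$ of $n$ points in $\mathbb R^d$, with $\Lambda$ distinct lists, has a subset $S$ of size at most $(2k\Lambda)^C$ such that each cover of $S$, of any radius $r$, can be turned into*

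*(i) a cover of $P$ of radius $(\frac{\sqrt5}2+\epsilon)r$, and*

*(ii) a cover of $P$ of radius $(\frac{1+\sqrt2}2+\epsilon)r$ in which each ball contains the original ball with the same index.*

*The set $S$ and both covers can be computed deterministically with $O(dn(2k\Lambda)^C)$ real arithmetic operations.*

*Proof.* For each list, run the farthest-point rule of [Go] on the points with that list. That is, choose any one of them, and then repeatedly choose the one farthest from those already chosen. Stop when $k+1$ are chosen or none remain.

Let $S_0$ consist of all the chosen points. Let $g$ be the largest distance from a point of $P$ to the nearest of the first $k$ points chosen for its list. If $g=0$, take $S=S_0$. Otherwise $S_0$ contains $k+1$ points at mutual distances at least $g$, so every cover of $S_0$ has radius at least $g/2$.

Consider the radii $\frac g2(1+\epsilon/10)^j$ for $j=0,1,\dots$, up to the first that is at least $g/\epsilon$. Take each in turn as the unit of length. Every point of $P$ is then within $2$ of $S_0$, so we can run the construction of Section 2 with $q=\lceil(100/\epsilon)^2\rceil$. Let $S$ be the union of the resulting sets $S_L$.

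There are $O(\epsilon^{-1}\log(2/\epsilon))$ radii, $|S_0|\le(k+1)\Lambda$, and $L=O(\epsilon^{-6})$. So (2.1) gives the size bound. It also gives the time bound, when each step of Section 2 and Lemma 3.1 is done by direct search.

Now take a cover of $S$ of radius $r$. If $r>g/\epsilon$, enlarge each ball to radius $r+g\le(1+\epsilon)r$; this proves both (i) and (ii). Otherwise round $r$ up to one of our radii, which costs a factor of at most $1+\epsilon/10$. Take that radius as the unit and apply Lemma 3.1, noting that $R\le1+\epsilon/10$. For each ball write $W=\|w\|$ and $\rho=\sqrt{R^2-W^2}$.

For (i), move the center to $c-w/2$. By the Cauchy–Schwarz inequality, the assigned points are within
$$\rho+W/2\le\tfrac{\sqrt5}2R .$$

For (ii), move it to $c-\theta w$ with $\theta=(\rho+W-R)/(2W)$, or leave it in place if $W=0$. We have $\theta\in[0,\frac12]$, because $\rho\le R\le\rho+W$. The assigned points and the original ball are all within
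$$\rho+(1-\theta)W=R+\theta W=\frac{R+\rho+W}2\le\tfrac{1+\sqrt2}2R .$$

Finally, $\alpha(1+\epsilon/10)^2\le\alpha+\epsilon$ for both constants $\alpha$. ∎

By (i), $S$ is a $(\frac{\sqrt5}2+\epsilon)$-core-set. For fixed $\epsilon$ its size is polynomial in $k$ for ordinary $k$-center, and also for lists of at most three indices, where $\Lambda\le k^3$. By (ii), for every finite set $Q$,
$$r(P\cup Q)\le\left(\tfrac{1+\sqrt2}2+\epsilon\right)r(S\cup Q).\tag{3.6}$$

The example of [AS] shows that the constant in (3.6) cannot be lowered with any size independent of $d$. Let $k=1$ and $P=\{e_i/\sqrt2:1\le i\le d\}$, where the $e_i$ are orthonormal. If $S$ omits $e_i/\sqrt2$, take $Q=\{-(1+1/\sqrt2)e_i\}$. The unit ball about $-e_i/\sqrt2$ contains $S\cup Q$, while $P\cup Q$ has two points at distance $1+\sqrt2$. For larger $k$, add $k-1$ remote, widely separated points to $Q$.

## 4 Lower bounds

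In both constructions below, a ball that takes a point from another ball must give up a point of its own, which a further ball must take. There are exponentially many routes for this process, and a core-set needs the last point of each.

We use two tools. First, suppose a ball with center $c$ and radius $\alpha$ contains points $x_i$. For weights $\mu_i\ge0$ with sum $1$, and $\bar x=\sum\mu_ix_i$, we have
$$\alpha^2\ge\sum_i\mu_i\|x_i-c\|^2=\|c-\bar x\|^2+\sum_{i<j}\mu_i\mu_j\|x_i-x_j\|^2 .\tag{4.1}$$
The second tool is the following.

**LEMMA 4.1.** *For every finite rooted tree and integer $N\ge2$, there are unit vectors $u_t$, one for each node $t$, such that $\langle u_t,u_{t'}\rangle=-1+1/N$ when $t,t'$ are adjacent, and $\langle u_t,u_{t'}\rangle=0$ when their distance in the tree is at least $2N-1$.*

*Proof.* Attach a path of $N-1$ new nodes above the root, and give the nodes orthonormal vectors $e_s$. Let $u_t=(-1)^{\mathrm{depth}(t)}N^{-1/2}\sum_se_s$, where $s$ runs over $t$ and its $N-1$ nearest ancestors. The sums for adjacent nodes share $N-1$ terms. Two sums that share any term belong to nodes at distance at most $2N-2$. ∎

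**THEOREM 4.1.** *For $1\le\alpha<3/\sqrt8$ there is a constant $\kappa$ such that, for every $k\ge\kappa$, some instance of ordinary $k$-center has no $\alpha$-core-set with fewer than $2^{\lfloor k/\kappa\rfloor}$ points.*

*Proof.* Put $\lambda=\sqrt{3/2}$ and $\rho=\sqrt3/2$. Since $\alpha^2<9/8$, we can choose integers $N,q\ge2$ with
$$\frac92-\frac3{2N}>4\alpha^2,\qquad\alpha^2-\rho^2\left(1-\frac1q\right)<\frac{\lambda^2}4 .\tag{4.2}$$
Let $\kappa=2N+2$. We may assume that $k=J\kappa$ for an integer $J$, since spare balls can be used up by remote, widely separated points.

*The instance.* We define a plane graph, giving coordinates in units of $\lambda$. There is a *source* at $(0,0)$. For each $x=1+j(N+1)$ with $0\le j<J$, there are also the $\kappa$ vertices
$$(x,0),\qquad(x+N,0),\qquad\left(x+\tfrac12+i,\ \pm\tfrac{\sqrt3}2\right)\quad(0\le i<N).$$
Join vertices at distance $\lambda$. The graph is a chain of $J$ cycles of length $2N+2$ linked by single edges, with the source attached at one end. From the coordinates, nonadjacent vertices are at distance at least $\sqrt3\lambda=3/\sqrt2>2\alpha$.

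The simple paths starting at the source form a tree under extension, rooted at the trivial path. Take vectors $u_\pi$ for this tree from Lemma 4.1, orthogonal to the plane. Take orthonormal vectors $f_1,\dots,f_{kq}$ orthogonal to the plane and to all $u_\pi$. The set $P$ has the following points *over* each vertex $v$:

- a point $p_\pi=v+\rho u_\pi$ for each simple path $\pi$ from the source to $v$;
- the *anchors* $v+\rho f_i$ for $1\le i\le kq$, unless $v$ is the source.

*There is no cover of radius $\alpha$.* Suppose there is one. For each of the $k$ vertices $v$ other than the source, some ball $B_v$ contains $q$ anchors over $v$. By (4.1) and (4.2), the projection of its center to the plane is at distance less than $\lambda/2$ from $v$. So the balls $B_v$ are distinct, and they make up the whole cover.

No ball contains points over two nonadjacent vertices, and the graph has no triangles. Hence $B_v$ contains points only over $v$ and at most one neighbor of $v$.

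Let $v_0$ be the source and $v_1$ its only neighbor. The point over $v_0$ must lie in $B_{v_1}$. Suppose we have a simple path $v_0,\dots,v_i$ whose prefixes $\pi_h=(v_0,\dots,v_h)$ satisfy $p_{\pi_{h-1}}\in B_{v_h}$ for $1\le h\le i$. Then
$$\|p_{\pi_i}-p_{\pi_{i-1}}\|^2=\lambda^2+\rho^2\left(4-\frac2N\right)=\frac92-\frac3{2N}>4\alpha^2 .$$
So $p_{\pi_i}$ is not in $B_{v_i}$, and must be in $B_v$ for some neighbor $v\ne v_0$ of $v_i$. If $v=v_h$ with $1\le h<i$, then $B_v$ contains points over two different neighbors, $v_{h-1}$ and $v_i$, which is impossible. So $v$ extends the path. The path can thus be extended forever, a contradiction.

*Deleting any $p_\pi$ leaves a cover of radius $1$.* Let $\pi=(v_0,\dots,v_\ell)$, with prefixes $\pi_h$. For each vertex not on $\pi$, center a unit ball at the vertex. It contains every point over that vertex.

For $1\le h\le\ell$ we have $\|p_{\pi_{h-1}}-v_h\|=\sqrt{\lambda^2+\rho^2}=3/2$. Center a unit ball at $v_h+\frac13(p_{\pi_{h-1}}-v_h)$. It contains $p_{\pi_{h-1}}$. Since $\frac14+\rho^2=1$, it also contains $v_h+\rho e$ for each unit vector $e$ orthogonal to the plane and to $u_{\pi_{h-1}}$.

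This accounts for the anchors over $v_h$, and also for $p_\sigma$ whenever $\sigma\ne\pi_h$ ends at $v_h$. Indeed, the parts of $\sigma$ and $\pi_h$ after their longest common prefix together contain a cycle. So the tree distance from $\sigma$ to $\pi_{h-1}$ is at least $2N+1$, and $u_\sigma$ is orthogonal to $u_{\pi_{h-1}}$. Thus all points other than $p_\pi$ are covered.

It follows that an $\alpha$-core-set contains every $p_\pi$, and there are at least $2^J$ of these. ∎

With lists we can hand two points to a ball from nearly opposite sides, and this matches Theorem 3.1.

**THEOREM 4.2.** *For $1\le\alpha<\sqrt5/2$ there is a constant $\kappa$ such that, for every $k\ge\kappa$, some instance with lists of at most three indices has no $\alpha$-core-set with fewer than $2^{\lfloor k/\kappa\rfloor}$ points.*

*Proof.* Put $\rho=2/\sqrt5$, and choose an integer $N\ge3$ with
$$\rho^2\left(\frac{25}{64}\cos^2\frac\pi N+\frac{15}{64}\left(5-\frac2N\right)\right)>\alpha^2 .\tag{4.3}$$
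This is possible because the left side tends to $5/4$. Let $\kappa=N(N+2)$ and $J=\lfloor k/\kappa\rfloor$.

*The instance.* Take a tree with all leaves at depth $JN$. An internal node whose depth is divisible by $N$ has two children, labeled $0$ and $1$. Any other internal node has one child, which inherits its label. For $1\le s\le J$, *stage* $s$ consists of the depths $(s-1)N+1,\dots,sN$.

Take vectors $u_t$ from Lemma 4.1. In a plane orthogonal to them, let $o_i$, with $i$ taken modulo $N$, be the vertices of a regular $N$-gon of side $\rho$. Write $x(t,i)=o_i+\rho u_t$, and fix a position $\omega$ at distance more than $3$ from every $x(t,i)$.

The balls are named $G(\ell,i)$ for $1\le\ell\le JN$, and $H(s,i,\beta)$ for $1\le s\le J$ and $\beta\in\{0,1\}$. There are $J\kappa$ of them, and any spare balls appear on no list. The points are as follows.

- For each $i$ and each node $t$, of depth $\ell$, stage $s$ and label $\beta$, and for each choice of sign, there is a point at $x(t,i)$ with list
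$$\{G(\ell,i),\ G(\ell+1,i\pm1),\ H(s,i,\beta)\}.$$
Undefined balls are omitted: the first and third at the root, and the second at a leaf.
- For all $s,i,i'$, there is a point at $\omega$ with list $\{H(s,i,0),H(s,i',1)\}$.

*There is no cover of radius $\alpha$.* Suppose there is one. For each stage $s$, the points at $\omega$ force a label $\beta_s$ such that every ball $H(s,i,\beta_s)$ contains $\omega$. These balls contain no $x(t,i')$. Let $t_0,\dots,t_{JN}$ be the path from the root that has label $\beta_s$ in each stage $s$.

We show by induction on $\ell\ge1$ that, for all $i$, the ball $G(\ell,i)$ contains both $x(t_{\ell-1},i\pm1)$ and does not contain $x(t_\ell,i)$. The first assertion follows from the lists, directly for $\ell=1$ and by the induction hypothesis for $\ell>1$.

For the second, the two positions $x(t_{\ell-1},i\pm1)$ are at distance $2\rho\cos(\pi/N)$ from each other. Each has squared distance $\rho^2(5-2/N)$ from $x(t_\ell,i)$. Apply (4.1) with weights $\frac5{16},\frac5{16},\frac38$. By (4.3), no ball of radius $\alpha$ contains all three positions.

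For $\ell=JN$, this leaves the points at $x(t_{JN},i)$ in no ball of their list, a contradiction.

*Deleting the points of any one leaf leaves a cover of radius $1$.* Let $t_0,\dots,t_{JN}$ be the path to the leaf, with labels $\beta_s$. Center $H(s,i,\beta_s)$ at $\omega$, and $H(s,i,1-\beta_s)$ at $o_i$. These balls cover the points at $\omega$, and the points of every node in stage $s$ with label $1-\beta_s$.

Center $G(\ell,i)$ at $o_i+\frac\rho2u_{t_{\ell-1}}$. As $\rho^2+\rho^2/4=1$, it contains both $x(t_{\ell-1},i\pm1)$. So the points of $t_0,\dots,t_{JN-1}$ are covered.

There remain the nodes $t\ne t_\ell$ of depth $\ell$, stage $s$ and label $\beta_s$. Such a node branches off the path before stage $s$, so its tree distance from $t_{\ell-1}$ is at least $2N+1$. Hence $u_t$ is orthogonal to $u_{t_{\ell-1}}$, and $x(t,i)$ is at distance exactly $1$ from the center of $G(\ell,i)$.

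An $\alpha$-core-set therefore contains a point from each of the $2^J$ leaves. ∎

## 5 Conclusions

Theorem 3.1 gives a Helly-type statement that holds in every dimension. For each $\epsilon>0$ there is a $C$ such that, for $k\ge2$, if every subset of at most $k^C$ points of a finite set can be covered by $k$ unit balls, then the whole set can be covered by $k$ balls of radius $\sqrt5/2+\epsilon$. By Theorem 4.1, no such statement holds for a radius below $3/\sqrt8$.

It also gives a polynomial approximate kernel in the sense of [LPRS], with size counted in points. Since $r(S)\le r(P)$, a $\gamma$-approximate solution for $S$ yields, in polynomial time, a $(\sqrt5/2+\epsilon)\gamma$-approximate solution for $P$. For comparison, approximating $r(P)$ within $1.82$ is NP-hard even in the plane [FG]. Both constants of Theorem 3.1 are also below $2/\sqrt e\approx1.213$, recently shown to be the best factor for a one-pass algorithm with small memory, already for $k=1$ [GHM].

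Two questions remain open. One is the exact threshold for ordinary $k$-center, which lies in $[3/\sqrt8,\sqrt5/2]$. By Theorem 4.2, any argument that lowers the upper end must fail for lists. The other is whether the exponent $C(\epsilon)$ can be made polynomial in $1/\epsilon$.
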